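# Order-Optimal Packet-Loss Tolerance of DC Microgrids with Nested Nonlinear Control: The Omitted-Neighbor Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested nonlinear control of DC microgrids has a global exponential stability (G.E.S.) certificate for any number of generators, provided that communication is perfect. This paper determines how much packet loss such a certificate can admit when a receiver omits a neighbor during each time slot in which that neighbor's data are lost. We fix a uniform outer-loop tuning and a slot length, and consider connected, unweighted communication graphs of bounded degree with at most $n$ generators. The largest loss probability that guarantees a mean-square bounded outer loop is of order $n^{-3}+\mathcal B_\zeta^{3/4}$, where $\mathcal B_\zeta\in[0,1]$ is a leakage on the dual communicated state.

Above this order, independent losses on a path make the closed loop diverge exponentially in the mean from an open set of initial states. This holds for every electrical network and every permanent leakage in the primary controller. Under a damping condition, and outside a discrete set of slot lengths, the same happens on a tree whose links all have the same loss probability. The proof shows that rare losses add a transport term to the fourth-order diffusion performed by the outer loop.

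**Highlights**

- Matching bounds, up to constants, on the loss probability that the controller tolerates when lost neighbors are omitted.
- Counterexamples that no primary leakage or electrical design can repair.
- A dual leakage of order $p^{4/3}$ is necessary and sufficient to tolerate a small loss probability $p$ at every network size.

**Keywords:** DC microgrids; nested nonlinear control; packet loss; primal–dual consensus; scalable stability; fundamental limitations

## 1. Introduction

DC microgrids are designed to be expanded. Distributed generators (DGs) are added over time, and their converters coordinate through messages exchanged with a few neighbors. A stability certificate for such a system should therefore survive both growth and ordinary communication faults. This paper quantifies the conflict between these two requirements for one control architecture.

### 1.1. Literature Review and Research Gap

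Abdolmaleki and Bergna-Diaz (2023) proposed a nested controller in which a saturated primary loop contains the converter voltages and a primal–dual secondary loop pursues proportional current sharing. Skaga et al. (2025a) give a G.E.S. certificate for any number of DGs. It requires fast communication and a sufficiently large permanent leakage $\mathcal B_v$ in the primary loop. They simulate constant delays as a substitute for packet losses and leave the analysis of packet drops open. They also add a small leakage $\mathcal B_\zeta$ to the dual state, solely to move a zero eigenvalue.

Other time-scale orderings and controller variants are treated in Skaga et al. (2025b, 2026). In the latter, $\mathcal B_\zeta$ belongs to the model but is tuned to be negligible. These certificates are formulated for a fixed communication graph.

The secondary loop is a form of proportional–integral consensus (Freeman et al., 2006; Wang and Elia, 2010), and several related results are known:

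- First-order consensus still reaches agreement when lost neighbors are omitted, although the agreed value changes (Fagnani and Zampieri, 2009). We use that omission rule.
- Primal–dual dynamics can fail on directed graphs (Gharesifard and Cortés, 2014), and second-order consensus loses stability on large directed rings (Tegling et al., 2023). These are the closest negative results. Both rest on complex Laplacian eigenvalues.
- Random links combined with delays can make the variance of an averaging algorithm diverge (Wang and Elia, 2012).
- Algorithms with additional memory can be designed to withstand losses (Donato Ridgley et al., 2023).

To our knowledge, the loss tolerance of the nested controller as a function of network size has not been determined. The instability found here also has a different cause from those above. Every instantaneous Laplacian has a real spectrum, the expected Laplacian can be a multiple of the nominal one, and the mean itself diverges.

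### 1.2. Contribution

We measure scalability under losses by the following quantity.

**Remark 1** *(Loss Tolerance).* Fix the outer-loop tuning, the slot length and a degree bound $d\ge2$. The *tolerance* $p^*(n,\mathcal B_\zeta)$ is the supremum of the loss levels $p\in[0,1]$ at which the outer loop is mean-square bounded, in every microgrid with at most $n$ DGs and under every loss process of that level. Loss levels are defined in Assumption 2, and boundedness in Section 3.1.

The main result is
$$p^*(n,\mathcal B_\zeta)\asymp n^{-3}+\mathcal B_\zeta^{3/4},\qquad n\ge2,\quad 0\le\mathcal B_\zeta\le1 .$$
More specifically, we establish the following.

(i) Below this order the outer loop is mean-square bounded, even for correlated losses. If $\mathcal B_v$ also exceeds a microgrid-dependent bound, solutions converge to one another exponentially in mean square (Theorem 1).

(ii) Above this order, independent losses with link-dependent probabilities make a path diverge in the mean, for every $\mathcal B_v$. A periodic loss sequence with nearly the same rates also causes divergence (Theorem 2).

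(iii) Under a damping condition met by the tuning of Skaga et al. (2025a), and outside a discrete set of slot lengths, equal loss probabilities on all links give the same order of tolerance. The graph is then a tree of maximum degree four (Theorem 2).

Section 2 states the model and Section 3 contains the proofs. Section 4 works out two examples, and Section 5 concludes.

## 2. System Modeling and Control Framework

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\mathbf e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\Pi=\mathbb I-\mathbf 1\mathbf 1^\top/n$. Vectors may be complex in spectral arguments.

The positive constants $c,C$ may change from line to line. They depend only on the parameters $d,k,\tau_p,\tau_d,T$ introduced below. Primed constants may depend on the whole microgrid, but not on $\mathcal B_v$.

### 2.1. Dynamical Model of Microgrids

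We use the electrical model of Skaga et al. (2025a):
$$
\begin{aligned}
L^{\mathcal G}\dot I^{\mathcal G}&=\omega(v)-\beta^{\mathcal G}V^{\mathcal N}-R^{\mathcal G}I^{\mathcal G},\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V^{\mathcal N}-R^{\mathcal E}I^{\mathcal E},\\
C^{\mathcal N}\dot V^{\mathcal N}&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I^{\mathcal G}-G^{\rm cte}V^{\mathcal N}-I^{\rm cte}.
\end{aligned}\tag{1}
$$
The states are the DG currents, line currents and bus voltages. The matrices $\beta^{\mathcal G},\beta^{\mathcal E}$ are incidence matrices, and $I^{\rm cte}$ is a constant load current. All inductance, capacitance, resistance and conductance matrices are diagonal and positive definite.

### 2.2. Primary Inner-Loop Controller

The converter voltages are $\omega(v_i)=V^*+\Delta\tanh(v_i/\Delta)$, where
$$\tau\dot v=-\rho(v)v+\mathcal K_v(\lambda-\Lambda I^{\mathcal G})-\mathcal B_v(v-v^*).\tag{2}$$
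The matrices $\tau,\mathcal K_v,\Lambda$ are positive diagonal, with $\Lambda$ containing the inverse current ratings. The matrix $\mathcal B_v\ge0$ is diagonal. The anti-windup function $\rho$ acts entrywise and is smooth and bounded, and $\rho(v_i)v_i$ is nondecreasing.

### 2.3. Secondary Outer-Loop Controller

**Assumption 1** *(Communication Graph).* The graph is connected, undirected and unweighted, with degrees at most $d$. Its Laplacian is $\mathcal L$, with smallest positive eigenvalue $\mu_2$. The scalars $\tau_p,\tau_d>0$, $k\ge0$ and $\mathcal B_\zeta\in[0,1]$ are common to all DGs.

Each edge carries two *links*. On the link $e=(i,l)$, DG $i$ receives from DG $l$. Put $b_e=\mathbf e_i-\mathbf e_l$. When the links in a set $S$ are lost, their receivers omit the corresponding terms, and the Laplacian becomes
$$\mathcal L_S=\mathcal L-E_S,\qquad E_S=\sum_{e=(i,l)\in S}\mathbf e_ib_e^\top .$$
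We abbreviate $\mathcal L_{\{e\}}$ to $\mathcal L_e$. The outer loop is
$$
\tau_p\dot\lambda=\Lambda I^{\mathcal G}-\lambda-\mathcal L_S\zeta-k\mathcal L_S\lambda,\qquad
\tau_d\dot\zeta=\mathcal L_S\lambda-\mathcal B_\zeta\zeta .\tag{3}
$$

**Assumption 2** *(Loss Process of Level $p$).* During the slot $[mT,(m+1)T)$, the set $S$ equals a random set $S_m$. For every link $e$,
$$\mathbb P(e\in S_m\mid S_0,\dots,S_{m-1})\le p .$$
Links that are not lost deliver their data continuously and without delay.

### 2.4. Closed-Loop DC Microgrid Dynamics

System (1) is linear and strictly dissipative, and its input $\omega(v)$ is bounded. Hence
$$|\Lambda I^{\mathcal G}(t)|\le J\qquad(t\ge0),\tag{4}$$
where $J$ depends only on the electrical data, the voltage limits and a bound on the electrical initial state.

Let $z=(\lambda,\zeta)$ and $z_m=z(mT)$. Define entire functions $f_{ab}$ by
$$[f_{ab}(\mu)]=e^{TA(\mu)},\qquad A(\mu)=\begin{bmatrix}-(1+k\mu)/\tau_p&-\mu/\tau_p\\ \mu/\tau_d&-\mathcal B_\zeta/\tau_d\end{bmatrix}.$$
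The propagator of the unforced outer loop over one slot is $\Phi_S=[f_{ab}(\mathcal L_S)]$. Therefore
$$z_{m+1}=\Phi_{S_m}z_m+r_m,\qquad |r_m|^2\le C\int_{mT}^{(m+1)T}|\Lambda I^{\mathcal G}|^2dt .\tag{5}$$
We write $\Phi=\Phi_\emptyset$ and $\Theta_S=\Phi_S-\Phi$.

## 3. System Steady State and Stability Assessment

### 3.1. Equilibrium Analysis

Since $\mathcal L_S\mathbf 1=0$, the average of $\zeta$ affects no other variable. We therefore measure the outer loop by
$$W(z)=\tau_p|\lambda|^2+\tau_d|\Pi\zeta|^2 .$$
An equilibrium with exact sharing, $\Lambda\bar I^{\mathcal G}=\bar\lambda\in\operatorname{span}\{\mathbf 1\}$ and $\bar\zeta=0$, is an equilibrium for every $S$. Other equilibria need not survive the loss of a link.

For this reason we use a requirement that does not refer to an equilibrium. The outer loop is *mean-square bounded* if $\sup_m\mathbb E\,W(z_m)<\infty$ for every initial state of (1)–(3).

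### 3.2. Energy Balance over One Slot

Put $|y|_{\mathcal L}^2=y^*\mathcal Ly$, and define
$$q(z)=|\lambda|+|\zeta|_{\mathcal L},\qquad D(z)^2=|\lambda|^2+|\mathcal L\zeta|^2 .$$
From $|\zeta|_{\mathcal L}^2\le|\Pi\zeta|\,|\mathcal L\zeta|$ we obtain
$$q^2\le CW^{1/2}D\le CW .\tag{6}$$

**Lemma 1** *(Effect of Losses).* Let $g(\mu)=\sum_ag_a\mu^a$ be entire, and let $S$ be random with $\mathbb P(e\in S)\le p$ for every link. For a fixed vector $y$, put $\delta=[g(\mathcal L_S)-g(\mathcal L)]y$. Then
$$|\mathbb E\delta|\le C_g\,p\,|y|_{\mathcal L},\qquad \mathbb E|\delta|^2\le C_g^2\,p\,|y|_{\mathcal L}^2,$$
where $C_g=\sqrt{2d}\sum_aa|g_a|(2d)^{a-1}$.

*Proof.* Let $Q$ be the entrywise absolute value of $\mathcal L$. Then $|Q|\le2d$, and $Q$ dominates every $\mathcal L_S$ entrywise. We have
$$\mathcal L_S^a-\mathcal L^a=-\sum_{j=0}^{a-1}\mathcal L_S^jE_S\mathcal L^{a-1-j}.$$
Fix $j$ and put $y'=\mathcal L^{a-1-j}y$, so that $|y'|_{\mathcal L}\le(2d)^{a-1-j}|y|_{\mathcal L}$. The $j$th term, applied to $y$, is dominated entrywise by $Q^j\eta$, where
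$$\eta_i=\sum_{l:\,(i,l)\in S}|y_i'-y_l'| .$$
Each of these sums has at most $d$ terms. Cauchy–Schwarz gives $|\mathbb E\eta|^2\le2dp^2|y'|_{\mathcal L}^2$ and $\mathbb E|\eta|^2\le2dp|y'|_{\mathcal L}^2$. Summing over $j$ and $a$, with Minkowski's inequality for the second bound, proves the lemma. ∎

By Cauchy's estimates, the constants $C_{f_{ab}}$ are bounded uniformly in $\mathcal B_\zeta\in[0,1]$. Thus
$$|\mathbb E\,\Theta_Sz|\le Cp\,q(z),\qquad \mathbb E|\Theta_Sz|^2\le Cp\,q(z)^2.\tag{7}$$

**Lemma 2** *(Dissipation without Losses).* For all $z$,
$$W(z)-W(\Phi z)\ge c\left(D(z)^2+\mathcal B_\zeta|\Pi\zeta|^2\right).$$

*Proof.* Along the unforced lossless flow, $\dot W\le-2|\lambda|^2-2\mathcal B_\zeta|\Pi\zeta|^2$. In a mode of $\mathcal L$ with eigenvalue $\mu\in[0,2d]$, put $\eta=\mu\zeta$. Then
$$\tau_p\dot\lambda=-(1+k\mu)\lambda-\eta,\qquad \tau_d\dot\eta=\mu^2\lambda-\mathcal B_\zeta\eta .\tag{8}$$
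If $\lambda$ vanishes on $[0,T]$, so does $\eta$. Hence $\int_0^T|\lambda|^2dt$ is a positive definite form in $(\lambda(0),\eta(0))$. By compactness, this holds uniformly for $(\mu,\mathcal B_\zeta)\in[0,2d]\times[0,1]$. Summing over modes gives $\int_0^T|\lambda|^2dt\ge cD(z)^2$.

Variation of constants in the equation for $\zeta$ gives $|\Pi\zeta(0)|^2\le C\int_0^T(|\Pi\zeta|^2+|\lambda|^2)dt$. Multiplying this by $\mathcal B_\zeta\le1$ bounds the remaining term. ∎

### 3.3. Stability Analysis

**Theorem 1** *(Tolerated Losses).* Let Assumptions 1 and 2 hold. There is $c_0>0$, depending only on $d,k,\tau_p,\tau_d,T$, such that
$$p^{4/3}\le c_0(\mu_2^2+\mathcal B_\zeta)$$
implies the following.

(a) The outer loop is mean-square bounded for every $\mathcal B_v\ge0$.

(b) Suppose the entries of $\mathcal B_v$ exceed a finite bound that depends on the microgrid. Then any two solutions driven by the same losses converge to one another exponentially in mean square, apart from the average of $\zeta$. In particular, an equilibrium with exact sharing is G.E.S. in this sense.

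*Proof.* Expand $W(\Phi z+\Theta_Sz)$, and use (6), (7) and $W(\Phi z)\le W(z)$. With $W,q,D$ evaluated at $z$,
$$\mathbb E\,W(\Phi_Sz)-W(\Phi z)\le Cp\,(W^{1/2}q+q^2)\le Cp\,W^{3/4}D^{1/2}.$$
By Young's inequality, the last expression is at most half of the dissipation in Lemma 2, plus $Cp^{4/3}W$. Moreover, $D^2+\mathcal B_\zeta|\Pi\zeta|^2\ge c(\mu_2^2+\mathcal B_\zeta)W$. Hence, for every $p$,
$$\mathbb E\,W(\Phi_Sz)\le\left[1-c_1(\mu_2^2+\mathcal B_\zeta)+C_1p^{4/3}\right]W(z).\tag{9}$$

Take $c_0=c_1/(2C_1)$. The bracket is then at most $1-2\alpha$ for some $\alpha\in(0,1/2)$. Apply (9) conditionally on the past, and use $W(x+y)\le(1+\alpha)W(x)+(1+1/\alpha)W(y)$ in (5). With $\int$ denoting integration over slot $m$,
$$\mathbb E\,W(z_{m+1})\le(1-\alpha)\mathbb E\,W(z_m)+C'\,\mathbb E\!\int|\Lambda I^{\mathcal G}|^2 .\tag{10}$$
Together with (4), this proves (a).

For (b), let tildes denote differences between two solutions. These differences also satisfy (10). Let $H$ be the electrical energy of the difference, let $U=\tilde v^\top\tau\tilde v$, and let $b\ge1$ be the smallest diagonal entry of $\mathcal B_v$. Since $\omega$ is 1-Lipschitz and $\rho(v)v$ is nondecreasing,
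$$\dot H\le-c'H+C'|\tilde v|^2,\qquad \dot U\le-b|\tilde v|^2+\frac{C'}b\left(|\tilde\lambda|^2+H\right).\tag{11}$$
Throughout slot $m$, (3) also gives $W(\tilde z(t))\le C'\big(W(\tilde z_m)+\int H\big)$.

Set $\mathcal V_m=\mathbb E[W(\tilde z_m)+\theta H(mT)+U(mT)]$. Choose first $\theta$ and then $b$ sufficiently large. Then (10) and (11) give
$$\mathcal V_{m+1}-\mathcal V_m\le-c'\,\mathbb E\Big[W(\tilde z_m)+\int\big(H+|\tilde v|^2\big)\Big].$$
Integrate (11) from $t$ to the end of the slot, and average over $t$. This shows that $\mathcal V_{m+1}$ is at most $C'$ times the expectation on the right. Thus $(1+c')\mathcal V_{m+1}\le\mathcal V_m$. The same inequalities control the differences within each slot. ∎

### 3.4. Transport Induced by Losses

We now construct networks on which the term $p^{4/3}$ in (9) is realized. Throughout this subsection, $\mathcal B_\zeta=0$ and $d=4$.

Starting from $(\lambda,\zeta)=(0,1)$, a mode has $\lambda=O(\mu)$ and $\dot\zeta=O(\mu^2)$. Hence
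$$f_{22}(\mu)=1-\mu^2h(\mu)$$
with $h$ entire. The modal estimate in Lemma 2 gives $1-f_{22}(\mu)^2\ge c\mu^2$, so $h>0$ on $[0,8]$. For a link $e=(i,l)$, define
$$\gamma_e=b_e^\top h(\mathcal L_e)\mathbf e_i .$$
This definition also applies to infinite graphs of bounded degree. As the proof of Lemma 4 will show, one loss on $e$ changes $\mathbf 1^\top\zeta$ by $\gamma_e(\zeta_l-\zeta_i)$ to leading order.

**Lemma 3** *(Nonzero Transport Coefficients).*

(a) On the infinite path, every $\gamma_e$ equals the same number $\gamma_{\rm P}>0$.

(b) Attach $0,1,2,0,1,2,\dots$ leaves periodically to the nodes of the infinite path, so that nodes $1,2,3$ have degrees $2,3,4$. Put
$$\gamma_{\rm T}=\sum_{r=1}^3\left(\gamma_{(r,r+1)}-\gamma_{(r+1,r)}\right).\tag{12}$$
If $k^2\tau_d\ge4\tau_p$, then $\gamma_{\rm T}$ vanishes for only finitely many $T$ in any bounded interval.

*Proof.* (a) Reflect the path so that $i$ and $l$ are exchanged, and put $\mathcal L'=\mathcal L-\frac12b_eb_e^\top$. If $y$ is odd under this reflection, then $y_i=\frac12y^\top b_e$. Therefore $y^\top\mathcal L_e=y^\top\mathcal L'$, and this vector is again odd. Starting from $y=b_e$, we obtain $\gamma_e=\frac12b_e^\top h(\mathcal L')b_e$. This is positive because $\mathcal L'$ is self-adjoint with spectrum in $[0,4]$.

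(b) Let $\sigma_a$ be the sum (12) with $h(\mu)$ replaced by $\mu^a$. For small $\theta$ and a link $e=(i,l)$, put
$$G=(\mathbb I+\theta\mathcal L)^{-1},\qquad X_i=\theta G_{ii},\qquad Z=\theta G_{il}.$$
The Sherman–Morrison formula gives
$$1+\theta\,b_e^\top(\mathbb I+\theta\mathcal L_e)^{-1}\mathbf e_i=(1-X_i+Z)^{-1}.\tag{13}$$

Deleting the edge disconnects the tree, so the $(i,l)$ entry of $(\mathbb I+\theta(\mathcal L-b_eb_e^\top))^{-1}$ is zero. By the same formula,
$$Z(1-X_i-X_l+2Z)=(X_i-Z)(X_l-Z),$$
which simplifies to $Z+Z^2=X_iX_l$. Thus $Z$ is an analytic function of $X_iX_l$ near zero.

The difference of (13) between the two directions of an edge is consequently a fixed antisymmetric analytic function of $(X_i,X_l)$:
$$F(X,Y)=\frac1{1-X}-\frac1{1-Y}-2XY(X-Y)+(\text{terms of degree}\ge4).$$
By periodicity,
$$\theta\sum_a(-\theta)^a\sigma_a=F(X_1,X_2)+F(X_2,X_3)+F(X_3,X_1).$$
The right side is alternating in $X_1,X_2,X_3$, so it is divisible by their Vandermonde product. The first two terms of $F$ telescope. The cubic term then shows that the sum equals
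$$(X_1-X_2)(X_2-X_3)(X_1-X_3)\,(-2+O(\theta)).$$
Since $X_r=\theta-\deg(r)\theta^2+O(\theta^3)$, this is $-4\theta^6+O(\theta^7)$. Hence $\sigma_0=\dots=\sigma_4=0$ and $\sigma_5=4$.

Write $h=\sum_ah_a\mu^a$. Since $|\sigma_a|\le C8^a$, the sum $\gamma_{\rm T}=\sum_ah_a\sigma_a$ is entire in $T$. The coefficient of $T^j$ in $f_{22}$ has degree at most $j$ in $\mu$. With $A_1=dA/d\mu$, it follows that
$$\gamma_{\rm T}=-\frac{4}{7!}(A_1^7)_{22}\,T^7+O(T^8).$$
When $k^2\tau_d\ge4\tau_p$, the eigenvalues $x_1,x_2$ of $A_1$ are real and negative. Since $(A_1)_{22}=0$, Cayley–Hamilton gives
$$(A_1^7)_{22}=-x_1x_2\sum_{j=0}^5x_1^jx_2^{5-j}\ne0 .$$
So $\gamma_{\rm T}$ is a nonzero entire function of $T$. ∎

**The target operator.** On $L^2(0,1)$, let
$$\mathcal A\phi=-\phi''''+w\phi',\qquad w(x)=-\frac{41\pi^3\sin2\pi x}{8+3\sin^2\pi x},$$
with domain $\{\phi\in H^4:\phi'=\phi'''=0\text{ at }0,1\}$. For $\phi_0=\cos\pi x-\frac1{41}\cos3\pi x$, we have
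$$\phi_0''''+\pi^4\phi_0=8\pi^4\sin^2\pi x\cos\pi x,\qquad \phi_0'=-\frac{4\pi}{41}\sin\pi x\,(8+3\sin^2\pi x).$$
Therefore
$$\mathcal A\phi_0=\pi^4\phi_0 .\tag{14}$$

**The two networks.** Both networks have a backbone path $1,\dots,N$ and $n=\kappa N$ DGs, with $\kappa\in\{1,2\}$. Link $e$ is lost with probability $p_e\le p$, independently across links and slots. Put
$$\nu=\frac T{\kappa\tau_d},\qquad \varepsilon=\frac\nu{\kappa N^4},\qquad a_r=N^3\left(p_{(r,r+1)}\gamma_{(r,r+1)}-p_{(r+1,r)}\gamma_{(r+1,r)}\right).$$
Given a constant $K_0$, let $N$ be the smallest multiple of three with $pN^3\ge K_0$. As $p\to0$, we have $pN^3\to K_0$ and $\varepsilon\asymp p^{4/3}$.

- *Path* ($\kappa=1$). Take $K_0=\nu\max|w|/\gamma_{\rm P}$. With $w_\pm$ the positive and negative parts of $w$, set
$$p_{(r,r+1)}=\frac{\nu\,w_+(r/N)}{\gamma_{\rm P}N^3},\qquad p_{(r+1,r)}=\frac{\nu\,w_-(r/N)}{\gamma_{\rm P}N^3}.$$

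- *Tree* ($\kappa=2$, assuming $\gamma_{\rm T}\neq0$). Take $K_0=3\nu\max|w|/|\gamma_{\rm T}|$ and $p_e=p$ on every link. Divide the backbone into triples, and group these into blocks of about $\sqrt N$ triples. In a block starting at node $r$, give the leaf counts $(0,1,2)$ to an initial run of triples whose fraction is, up to rounding,
$$\frac12\left(1+\frac{3\nu\,w(r/N)}{K_0\gamma_{\rm T}}\right).$$
Give the mirrored counts $(2,1,0)$ to the remaining triples.

The number $b_e^\top\mathcal L_e^a\mathbf e_i$ is $O(8^a)$ and depends only on the graph within distance $a+1$ of $e$. Hence the $\gamma_e$ and $a_r$ are uniformly bounded. Moreover, $\gamma_e$ approaches its value on the corresponding infinite graph, uniformly over links at distance at least $N^{1/4}$ from the ends of the backbone and of all runs. The remaining links form a vanishing fraction.

Mirroring changes the sign of (12). In both networks we therefore have
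$$\frac1N\sum_ra_r\,\chi(r/N)\longrightarrow\nu\int_0^1w\chi\,dx\qquad\text{for all continuous }\chi .\tag{15}$$

**The limit $p\to0$.** Assign the position $x_i=r/N$ to backbone node $r$ and to its leaves, and put $\|y\|=|y|/\sqrt N$. We write $y\rightharpoonup g$ if $\|y\|$ is bounded and
$$\frac1{\kappa N}\sum_iy_i\chi(x_i)\to\int_0^1g\chi\,dx\qquad\text{for all continuous }\chi.$$
Every bounded sequence has a subsequence that converges in this sense to some $g\in L^2$. Uniform convergence to a continuous function implies this convergence. Finally, put $\bar\Phi=\mathbb E\,\Phi_S$ and $\mathcal A_N=(\bar\Phi-\mathbb I)/\varepsilon$.

**Lemma 4** *(Scaling Limit).* Consider either network along a sequence $p\to0$. Suppose that $(s_N-\mathcal A_N)z=f$, where $s_N\to s$, the norms $\|z\|$ and $\|f\|$ are bounded, and the $\zeta$-component satisfies $f_\zeta\rightharpoonup f_\infty$. Then, along a subsequence, $\|\lambda\|\to0$ and $\max_i|\zeta_i-\phi(x_i)|\to0$. The limit $\phi$ lies in the domain of $\mathcal A$ and satisfies $(s-\mathcal A)\phi=f_\infty$.

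*Proof.* *Step 1: the discrete Poisson equation.* Suppose $\|y\|$ is bounded and $N^2\mathcal Ly\rightharpoonup g$. Summation gives
$$N(y_{r+1}-y_r)=-\frac1N\sum_{i:\,x_i\le r/N}(N^2\mathcal Ly)_i .$$
By Cauchy–Schwarz, the right side is uniformly $\frac12$-Hölder in $r/N$. It therefore converges uniformly to $-\kappa\int_0^xg$. The sum over all DGs vanishes, so $\int_0^1g=0$. A leaf $i$ differs from its parent by $(\mathcal Ly)_i=O(N^{-3/2})$.

Consequently, along a subsequence, $y$ converges uniformly to some $\psi\in H^2$, its scaled backbone differences converge uniformly to $\psi'$, and
$$-\psi''=\kappa g,\qquad\psi'(0)=\psi'(1)=0.\tag{16}$$

*Step 2: a priori bounds.* Put $\bar\Theta=\bar\Phi-\Phi$ and
$$\xi=(\mathbb I-\Phi)z=\varepsilon(f-s_Nz)+\bar\Theta z .\tag{17}$$
Lemma 2 gives $cD(z)^2\le W(z)-W(z-\xi)\le C|z||\xi|$.

Write $D(z)=\delta N^{-3/2}$. By (6), $q(z)=O(\delta^{1/2}N^{-1/2})$. By (7), $\|\xi\|=O((1+\delta^{1/2})N^{-4})$. Thus $\delta^2=O(1+\delta^{1/2})$, so $\delta$ is bounded. We obtain
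$$\|\lambda\|+\|\mathcal L\zeta\|=O(N^{-2}),\qquad q(z)=O(N^{-1/2}),\qquad\|\xi\|+\|\bar\Theta z\|=O(N^{-4}).\tag{18}$$
After passing to a subsequence, Step 1 applies to $\zeta$. Call its limit $\phi$.

*Step 3: the loss term.* Let $S'$ equal $\{e\}$ with probability $p_e$, and be empty otherwise. Since $\sum_ep_e=O(N^{-2})$, the laws of $S$ and $S'$ differ by $O(N^{-4})$ in total variation. Also, (7) with $p=1$ gives $|\Theta_Sz|\le Cq(z)$ for every $S$. Hence
$$\Big\|\bar\Theta z-\sum_ep_e\Theta_{\{e\}}z\Big\|=O(N^{-5}).$$

Let $g(\mu)=\mu h(\mu)$ and $u_e=g(\mathcal L_e)\mathbf e_i$. Using $\mathcal L_e\zeta=\mathcal L\zeta-\mathbf e_ib_e^\top\zeta$, we find
$$(\Theta_{\{e\}}z)_\zeta=[f_{21}(\mathcal L_e)-f_{21}(\mathcal L)]\lambda-[g(\mathcal L_e)-g(\mathcal L)]\mathcal L\zeta+u_e\,b_e^\top\zeta .$$
By Lemma 1 for $S'$ and by (18), the first two terms contribute $O(N^{-5})$ in $\|\cdot\|$ to the weighted sum.

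For the third term, $\mathbf 1^\top\mathcal L_e=-b_e^\top$ gives $\mathbf 1^\top u_e=-\gamma_e$. The vector $\mathcal L_e^a\mathbf e_i$ is supported within distance $a$ of $i$ and has $\ell^1$ norm at most $8^a$. For Lipschitz $\chi$, it follows that
$$\sum_j(u_e)_j\chi(x_j)=-\gamma_e\chi(x_i)+O(1/N).$$
By (18), the sum of $|b_e^\top\zeta|$ is $O(1)$ over all links and $O(1/N)$ over the links incident to attached leaves. Since $\kappa N\varepsilon=\nu N^{-3}$,
$$\frac1{\kappa N\varepsilon}\sum_j(\bar\Theta z)_{\zeta,j}\,\chi(x_j)=\frac1\nu\sum_ra_r\,\chi(r/N)(\zeta_{r+1}-\zeta_r)+O(1/N).$$
By (15) and Step 1, this tends to $\int_0^1w\phi'\chi\,dx$. Lipschitz test functions suffice because of (18). Hence (17) gives
$$\varepsilon^{-1}\xi_\zeta\rightharpoonup R:=f_\infty-s\phi+w\phi'.\tag{19}$$

*Step 4: the lossless term.* Along the unforced lossless flow starting at $z$,
$$\frac d{dt}(\tau_d\zeta+\tau_p\mathcal L\lambda)=-\mathcal L^2(\zeta+k\lambda).$$
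Let $y$ be the average of $\zeta(t)+k\lambda(t)$ over $[0,T]$. Integration gives
$$T\mathcal L^2y=\tau_d\xi_\zeta+\tau_p\mathcal L\xi_\lambda .$$
By (8) and (18), $\|\lambda(t)\|=O(N^{-2})$ on this interval, so $\|y-\zeta\|=O(N^{-2})$.

The vector $Y=N^2(\mathcal Ly-\tau_p\xi_\lambda/T)$ is therefore bounded in $\|\cdot\|$, and
$$N^2\mathcal LY=\kappa^{-2}\varepsilon^{-1}\xi_\zeta\rightharpoonup\kappa^{-2}R .$$
By Step 1, a subsequence of $Y$ converges to some $\psi$ with $-\psi''=R/\kappa$ and $\psi'(0)=\psi'(1)=0$. Since $\|N^2\mathcal Ly-Y\|\to0$, Step 1 applied to $y$ gives $-\phi''=\kappa\psi$. Thus $\phi$ lies in the domain of $\mathcal A$ and $\phi''''=R$. By (19), this is the claimed equation. ∎

### 3.5. Instability Analysis

**Theorem 2** *(Destabilizing Losses).* Fix $\tau_p,\tau_d,T>0$ and $k\ge0$. There are $p_0,c,C>0$ such that, for each $p\in(0,p_0)$, some communication path with $n\le Cp^{-1/3}$ DGs and some probabilities $p_e\le p$ have the following properties. They hold for every $\mathcal B_\zeta\in[0,cp^{4/3}]$, every electrical network (1), and every inner loop (2).

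(a) If links are lost independently with probabilities $p_e$, then on a nonempty open set of initial states,
$$\mathbb E\,W(z_m)^{1/2}\ge(1+cp^{4/3})^m\qquad(m\ge0).$$

(b) There is a periodic loss sequence in which each link $e$ is lost in a fraction of the slots within $p/10$ of $p_e$, with the following effect. On a nonempty open set of initial states, $W$ grows exponentially from period to period and $v$ is unbounded.

Suppose also that $k^2\tau_d\ge4\tau_p$ and that $T$ is outside the discrete zero set of Lemma 3(b). Then the path can be replaced by a tree of maximum degree four with $p_e=p$ on every link.

*Proof.* We use the networks of Section 3.4.

*Step 1: an unstable eigenvalue.* This is a standard spectral approximation argument. The operator $\mathcal A$ is minus the square of the Neumann Laplacian, plus a perturbation of relative bound zero. It therefore has compact resolvent. Its spectrum consists of isolated eigenvalues, and at each eigenvalue $s$ the range of $s-\mathcal A$ is a proper closed subspace (Kato, 1995, Chapters III–IV).

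By (14), $\pi^4$ is an eigenvalue. Choose a circle $\mathcal C$ of radius less than one around $\pi^4$ that meets no eigenvalue.

For small $p$, the norm of $(s-\mathcal A_N)^{-1}$ is bounded on $\mathcal C$ by a constant $M_0$. Otherwise there would be sequences with $s_N\in\mathcal C$, $\|z\|=1$ and $\|(s_N-\mathcal A_N)z\|\to0$. Lemma 4 would then produce a nonzero eigenfunction of $\mathcal A$ with eigenvalue on $\mathcal C$.

Suppose that, along a sequence $p\to0$, the matrix $\mathcal A_N$ had no eigenvalue inside $\mathcal C$. The maximum principle would give $|(\pi^4-\mathcal A_N)^{-1}|\le M_0$. Choose a continuous $f_\infty$ outside the range of $\pi^4-\mathcal A$, and solve $(\pi^4-\mathcal A_N)z=(0,(f_\infty(x_i))_i)$. These solutions would be bounded, contradicting Lemma 4. Hence $\mathcal A_N$ has an eigenvalue inside $\mathcal C$ for all small $p$.

Introducing $\mathcal B_\zeta$ changes $\bar\Phi$ by at most $C\mathcal B_\zeta$ in norm. As long as $C\mathcal B_\zeta M_0<\varepsilon$, no eigenvalue of $\mathcal A_N$ crosses $\mathcal C$. For $\mathcal B_\zeta\le cp^{4/3}$, the matrix $\bar\Phi$ therefore has an eigenvalue $\sigma$ with
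$$|\sigma|\ge1+\varepsilon\ge1+cp^{4/3}.$$

*Step 2: proof of (a).* Let $y^*\bar\Phi=\sigma y^*$ with $y\neq0$. The vector $(0,\mathbf 1)$ is an eigenvector of every $\Phi_S$, with eigenvalue $e^{-T\mathcal B_\zeta/\tau_d}\neq\sigma$. Hence $y^*(0,\mathbf 1)=0$, and we may scale $y$ so that $|y^*z|\le W(z)^{1/2}$.

Restrict the electrical initial state to an open unit ball. By (4) and (5), $|y^*r_m|\le R_0$, where $R_0$ does not depend on the controller states or the losses. Since $S_m$ is independent of $z_m$,
$$|\mathbb E\,y^*z_{m+1}|\ge|\sigma|\,|\mathbb E\,y^*z_m|-R_0 .\tag{20}$$
If $|y^*z_0|>1+R_0/(|\sigma|-1)$, induction gives $|\mathbb E\,y^*z_m|\ge|\sigma|^m$. This proves (a).

*Step 3: proof of (b).* Work modulo $(0,\mathbf 1)$, where $W^{1/2}$ is a Euclidean norm, and let $\Psi_M=\Phi_{S_{M-1}}\cdots\Phi_{S_0}$. The sequence $\mathbb E\operatorname{tr}\Psi_M=\operatorname{tr}\bar\Phi^M$ is unbounded, because its generating function has a pole at $1/\sigma$. On the other hand, (9) gives
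$$\mathbb E|\operatorname{tr}\Psi_M|^2\le(2n)^2\exp(C_1p^{4/3}M).$$

Call the word $(S_0,\dots,S_{M-1})$ *atypical* if the loss fraction of some link differs from $p_e$ by more than $p/10$. By Bernstein's inequality, this event has probability at most $4n\exp(-pM/300)$.

Decrease $p_0$ so that $C_1p^{4/3}<p/300$. By Cauchy–Schwarz, the contribution of atypical words to $\mathbb E\operatorname{tr}\Psi_M$ tends to zero as $M\to\infty$. Some typical word therefore has $|\operatorname{tr}\Psi_M|>2n$, so its product has an eigenvalue outside the unit circle. Repeat this word periodically. The argument of (20), applied once per period, gives exponential growth on an open set.

Finally, suppose that $v$ were bounded. By (2) and (4), the integrals of $\lambda$ over subintervals of slots would be uniformly bounded. Since $\mathcal L_S$ is constant on each slot, the second equation in (3) would give $\zeta(t)=O(t)$. The first would then give $\lambda(mT)=O(m^2)$. This contradicts exponential growth. ∎

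**Remark 2** *(Frozen and Averaged Graphs).* On a tree, every $\mathcal L_S$ can be permuted to block triangular form with symmetric positive semidefinite diagonal blocks. Thus no $\Phi_S$ has an eigenvalue outside the unit circle. When $p_e=p$ on all links, we also have $\mathbb E\,\mathcal L_S=(1-p)\mathcal L$. Testing the outer loop on each faulted graph, or on the averaged graph, cannot detect the exponential growth.

### 3.6. Practical Guidelines for Stability Guarantees

**Corollary 1** *(Order-Optimal Tolerance).* Under Assumptions 1 and 2, for $n\ge2$ and $\mathcal B_\zeta\in[0,1]$,
$$c\left(n^{-3}+\mathcal B_\zeta^{3/4}\right)\le p^*(n,\mathcal B_\zeta)\le C\left(n^{-3}+\mathcal B_\zeta^{3/4}\right).$$
In particular, for small $p$, the least dual leakage that guarantees mean-square boundedness at every size has order $p^{4/3}$.

*Proof.* A connected graph with at most $n$ nodes has $\mu_2\ge2(1-\cos(\pi/n))\ge4/n^2$ (Fiedler, 1973). Theorem 1 then gives the lower bound.

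For the upper bound, take $p=C_2(n^{-3}+\mathcal B_\zeta^{3/4})$ with $C_2$ sufficiently large. If $p<p_0$, Theorem 2 supplies a counterexample with at most $n$ DGs. Otherwise $p^*\le1\le p/p_0$. ∎

**Remark 3** *(Communication Speed and Permanent Leakage).* The matrices $\Phi_S$ are unchanged when $\tau_p,\tau_d,T$ are multiplied by a common factor. The same counterexamples therefore persist under arbitrarily strong time-scale separation.

A large $\mathcal B_v$ even makes the instability local. Consider identical DGs on one bus with $v^*=0$, linearized at their exact-sharing equilibrium. As $\mathcal B_v=b\mathbb I$ tends to infinity, the slot propagators converge to those of the cascade with $v=0$, which contain $\Phi_S$ as a diagonal block. By continuity of eigenvalues, the periodic sequence in Theorem 2(b) makes this equilibrium unstable for all large $b$.

**Remark 4** *(Reciprocal Omission).* If both ends of an edge always omit it together, then $\mathcal L_S$ is symmetric and $W$ is nonincreasing along the unforced flow. Exponential growth is then impossible. This remedy requires the sender to know of the loss.

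## 4. Case Studies

Both case studies are analytical.

### 4.1. Case Study 1: One Intermittent Link

Take a path of 100 DGs with $\mathcal B_\zeta=0$ and the gain $k=10$ used by Skaga et al. (2025a). Let DG 80 miss DG 81 in one slot out of every twenty, with all other links perfect. We show that the closed loop diverges from an open set of initial states when first $T$, and then $\tau_p$, is taken sufficiently small.

Let $e=(i,i+1)$, $j=n-i$ and $p=1/20$. As $\tau_p\to0$, the first block column of $\Phi_S$ vanishes. Its $\zeta$-block tends to $\exp(-TM_S/\tau_d)$, where
$$M_S=\mathcal L_S(\mathbb I+k\mathcal L_S)^{-1}\mathcal L_S .$$
The product of these blocks over one period is $\mathbb I-20T\bar M/\tau_d+O(T^2)$, with $\bar M=(1-p)M_\emptyset+pM_{\{e\}}$. By the argument of (20), it suffices to show that $\bar M$ has a negative eigenvalue.

Put $K_1=(\mathbb I+k\mathcal L)^{-1}$ and $\Gamma=b_e^\top(\mathbb I+k\mathcal L_e)^{-1}\mathbf e_i$. Sherman–Morrison gives
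$$M_{\{e\}}-M_\emptyset=\frac1k\left[-\mathbf e_ib_e^\top+(1+k\Gamma)K_1\mathbf e_ib_e^\top K_1\right].$$
Let $\ell_a=b_e^\top(\mathcal L^+)^a\mathbf e_i$, where $\mathcal L^+$ is the pseudoinverse. Working modulo $\mathbf 1$, the matrix determinant lemma yields
$$\frac{\det\bar M}{\det M_\emptyset}=(1-p\ell_1)\big(1-p\ell_1+pk\Gamma(1-\ell_1)\big)+p(1-p)\Gamma\ell_2 .\tag{21}$$

The vector $\mathcal L^+b_e$ equals $j/n$ on the first $i$ nodes and $-i/n$ on the others. Applying $\mathcal L^+$ once more, by summation along the path, gives
$$\ell_1=\frac jn=0.2,\qquad \ell_2=\frac{ij(2j-2i+3)}{6n}=-312 .$$

Elimination from both ends gives $\Gamma=g_i/(1+kg_j)$, where
$$g_1=1,\qquad g_{r+1}=\frac{1+kg_r}{1+k+kg_r}.$$
This sequence decreases to $(\sqrt{41}-1)/20>0.27$, and $g_7<0.28$. Hence $\Gamma>0.07$.

The ratio (21) equals $0.9801-14.424\,\Gamma$, which is negative. Thus $\bar M$ has a negative eigenvalue, as required. By Remark 2, a permanent failure of the same link creates no exponentially growing mode of the outer loop.

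### 4.2. Case Study 2: The Cost of Dual Leakage

Suppose that $\mathcal B_\zeta$ is chosen to tolerate a small loss level $p$ at every size. By Corollary 1, $\mathcal B_\zeta\ge cp^{4/3}$. In a steady state without losses, (3) gives
$$\Lambda\bar I^{\mathcal G}=\left(\mathbb I+k\mathcal L+\mathcal L^2/\mathcal B_\zeta\right)\bar\lambda .$$
In a mode with eigenvalue $\mu$, the error $\Lambda\bar I^{\mathcal G}-\bar\lambda$ seen by the primary controller is at most the fraction $k\mu+\mu^2/\mathcal B_\zeta$ of the current mismatch.

The slowest nonconstant mode of a path has $\mu\le\pi^2/n^2$, so this fraction is at most
$$k\pi^2n^{-2}+C\,(pn^3)^{-4/3}.$$
Thus any dual leakage that guarantees boundedness at every size also hides most of this end-to-end mismatch once $n\gg p^{-1/3}$.

## 5. Conclusion and Future Work

When lost neighbors are omitted, the worst-case loss tolerance of the nested controller on bounded-degree graphs has order $n^{-3}+\mathcal B_\zeta^{3/4}$. Without dual leakage, the global certificate of Skaga et al. (2025a) therefore has no extension, at fixed outer-loop tuning and slot length, to a positive loss probability at all network sizes. The primary leakage cannot change this, because voltage containment bounds the influence of the electrical network on the outer loop.

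The results determine orders of magnitude. Their constants have not been optimized and may be large, particularly for the tree with equal loss probabilities. Divergence has been proved in the mean and along periodic loss sequences, while almost-sure divergence under independent losses remains open. Receivers that hold the last received value follow different dynamics and are not covered.
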